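\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Nb}{\mathcal{N}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{The Optimal Spin Capacity of Exact Elimination\\ for Ising Models of Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Ising solver can accept a larger input if some spins are first eliminated
exactly. The price is a higher interaction order. We determine the best
trade that can be guaranteed at every sufficiently large degree. Suppose
that each spin interacts with at most $\Delta$ others, through terms of any
order, and that a spin may be eliminated only when it has at most
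$\kappa\geq\Delta$ neighbours. The fraction of spins that can always be
removed is $\rho_\Delta-\Theta(1/\kappa)$, with absolute implied constants.
Here $\rho_\Delta=4/(\Delta+2)$ for even $\Delta$ and
$\rho_\Delta=2/(\Delta+1)+2/(\Delta+3)$ for odd $\Delta$. Pairwise models
on line graphs attain the limit, and every nearly extremal graph is close
to a line graph. The guarantee follows from a sharp Tur\'an-type
inequality for induced subgraphs whose treewidth is at most an absolute
constant. The same inequality gives the exact coefficient of
fragmentability of graphs of maximum degree $\Delta$, settling this problem
of Edwards and Farr for all large $\Delta$.
\end{abstract}

\section{Introduction}

Consider $N$ spins $s_i\in\{-1,+1\}$ with Hamiltonian
\begin{equation}
H(\mathbf{s})=\sum_{U\subseteq\{1,\ldots,N\}}c_U\prod_{i\in U}s_i .
\end{equation}
The model is $k$-local if no nonzero term contains more than $k$ spins, and
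pairwise if $k=2$. Its \emph{interaction graph} joins two spins whenever
they occur together in a nonzero term. We call the maximum degree of this
graph the degree of $H$.

A spin $s_a$ enters $H$ through an expression $s_aP_a$, where $P_a$ is a
polynomial in its neighbours. Since
\begin{equation}
\min_{s_a}s_aP_a=-|P_a|,
\end{equation}
we can replace that expression by $-|P_a|$, expand the result in spin
products, and later recover $s_a=-\sgn P_a$, with either sign at a tie. The
minimum energy is unchanged. This operation is
classical~\cite{bertele,boros,dechter}. Its cost is exponential in the
number of neighbours of $s_a$, and it can make all those neighbours
interact with one another.

Berloff~\cite{berloff} uses the operation, under the name Walsh
elimination, to fit larger problems into a fixed spin budget. The compiler
in that work caps the number of neighbours of each eliminated spin. The
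work proves that a third of the spins of a zero-field pairwise model on a
connected cubic graph with $N>4$ can be removed without leaving the
pairwise class. Its
experiments show that elimination becomes more costly as the degree grows.
They leave open how much capacity any choice of eliminations can provide.

The corresponding question for graphs has a longer history. Edwards and
Farr~\cite{ef01} defined the \emph{coefficient of fragmentability} of a
class as the infimum of the fractions of vertices whose deletion suffices
to leave components of bounded size. For maximum degree $\Delta$, they
showed that such components can cover a fraction arbitrarily close to
$3/(\Delta+1)$. This is optimal for $\Delta=3$. They later treated average
degree~\cite{ef08} and raised the numerator to about $13/4$ at large
degree~\cite{ef12}. Related reductions at vertices of small degree appear
in work on Max 2-CSP and on induced planar
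subgraphs~\cite{scott,bez,joret}. In the other direction, Haxell, Pikhurko
and Thomason~\cite{hpt} showed that the guaranteed fraction cannot exceed
\begin{equation}
\label{eq:rho}
\rho_\Delta=
\frac{1}{\lfloor(\Delta+2)/2\rfloor}+\frac{1}{\lceil(\Delta+2)/2\rceil}.
\end{equation}
The examples are line graphs of graphs of large girth, which also occur
in~\cite{adov}. To our knowledge, the literature gives the exact value for
no degree above three.

We consider three questions. What fraction of the spins can always be
eliminated? How large must the neighbour cap be to approach this fraction?
Which interaction graphs are the worst?

For all sufficiently large $\Delta$, the fraction is exactly $\rho_\Delta$.
A cap $\kappa$ costs a further fraction of order $1/\kappa$, uniformly in
$\Delta$. The worst graphs are line graphs, up to a small set of vertices.
The proof selects spins at high degree and pays for the interactions that
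this creates. A quadratic potential measures the payment. When no local
move is profitable, the remaining graph must resemble a line graph at every
vertex, and one global step completes the selection without loss.

The Results state the capacity bound, give the selection procedure, and
construct models that attain the bound. The Methods prove the two
propositions on which the procedure rests.

\section{Results}

\subsection{Spin capacity under a neighbour cap}

A sequence of eliminations \emph{respects the cap} $\kappa$ if each spin
has at most $\kappa$ neighbours in the current Hamiltonian when it is
eliminated. All terms created then have order at most $\kappa$. The cap
plays the role of $d_{\mathrm{cap}}$ in~\cite{berloff}. Let
$f(\Delta,\kappa)$ be the largest number such that every $N$-spin
Hamiltonian of degree at most $\Delta$ admits at least $f(\Delta,\kappa)N$
eliminations respecting the cap.

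\begin{theorem}[Optimal capacity]
\label{thm:capacity}
There are absolute constants $\Delta_0$ and $C_0$ such that, for all
integers $\kappa\geq\Delta\geq\Delta_0$,
\begin{equation}
\label{eq:capacity}
\rho_\Delta-\frac{C_0}{\kappa}
\;\leq\; f(\Delta,\kappa)\;\leq\;
\rho_\Delta-\frac{2(1-\rho_\Delta)}{\kappa-2}.
\end{equation}
The lower bound allows arbitrary fields and terms of any order. For fixed
$\Delta$, a randomized algorithm finds the spins to eliminate from the
interaction graph in expected polynomial time. The upper bound already
holds for pairwise Hamiltonians.
\end{theorem}

For even $\Delta\geq\Delta_0$, the best guaranteed ratio of input spins to
active spins therefore tends to $(\Delta+2)/(\Delta-2)$ as the cap grows.
For small $\varepsilon$, a cap of order $\Delta/\varepsilon$ is both
necessary and sufficient to remove a fraction $(1-\varepsilon)\rho_\Delta$.
We prove the lower bound in Section~\ref{sec:lower} and the upper bound in
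Section~\ref{sec:upper}.

\subsection{Selecting the spins}
\label{sec:select}

All graphs are finite and simple unless stated otherwise. We write $\Nb(v)$
for the set of neighbours of $v$. The main step is the following
inequality.

\begin{theorem}[Large induced subgraphs of bounded treewidth]
\label{thm:graph}
There is an absolute positive integer $h$ with the following property. Let
$G=(V,E)$ be a graph, let $r\geq h^2$ be an integer, and give each vertex
an integer weight $0\leq x_v\leq r/h^2$. Then there is a set $S\subseteq V$
such that $G[S]$ has treewidth at most $w_0=4h^2+1$ and
\begin{equation}
\label{eq:graph}
\binom{r+1}{2}|S|\;\geq\;
\sum_{v\in V}x_v(2r+1-x_v)-\sum_{uv\in E}x_ux_v .
\end{equation}
\end{theorem}

\emph{The potential.} Put $R=\binom{r+1}{2}$ and $j=\lfloor r/h^2\rfloor$.
For $A\subseteq V$, let $x(A)=\sum_{v\in A}x_v$, and let $e(A)$ be the sum
of $x_ux_v$ over the edges inside $A$. For integers $i\geq1$ and $t\geq0$,
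define
\begin{equation}
q(i)=2(i-1)+h\max(i-j,0),
\qquad
\phi(t)=\sum_{i=1}^{t}\bigl(2r-q(i)\bigr).
\end{equation}
Then $\phi(t)\leq t(2r+1-t)$, with equality for $t\leq j$. The potential
\begin{equation}
\Psi=\sum_{v\in V}\phi(x_v)-e(V)
\end{equation}
is an integer, and its initial value $\Psi_0$ is the right-hand side of
Eq.~\eqref{eq:graph}. Varying the weights in a quadratic form follows the
idea of Motzkin and Straus~\cite{motzkin}. The additional penalty above $j$
prevents the weight from concentrating on a few vertices.

\emph{Two moves.} The vertices of the current graph are the candidates for
$S$. A vertex of weight zero is \emph{dropped} from the graph, and its spin
will remain active. We repeat the following moves, trying the second only
when the first is unavailable.
\begin{enumerate}
\item \emph{Reweighting.} Change one weight by $\pm1$. The move is allowed
if $\Psi$ increases.
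\item \emph{Selection.} Choose a vertex $u$, join every two of its
neighbours, and transfer $u$ from the graph to $S$. Give new weights in
$\{0,\ldots,r\}$ to the vertices that were within distance two of $u$, so
that at most $w_0$ former neighbours of $u$ keep a positive weight. The
move is allowed if $\Psi$ falls by less than $R$.
\end{enumerate}
A weighted graph is \emph{terminal} if neither move is allowed.

To see why $R$ is the right price, take unit weights and degrees close to
$2r$. Drop a random half of the neighbours of $u$ and turn the other half
into a clique. To leading order, the potential loses one for each edge in
the first half and one for each missing edge in the second. Every pair of
neighbours is charged with probability $1/4$, so the mean loss is about
$r^2/2$. The least such cost over all divisions is the splittance of the
neighbourhood, introduced by Hammer and Simeone~\cite{hammer}. This
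estimate is accurate only to leading order. The exact result comes from
understanding the graphs in which it cannot be improved.

\begin{proposition}[Structure of terminal graphs]
\label{prop:blocks}
Let $\eta=10^{-4}$. If $h$ is sufficiently large and $r\geq h^2$, every
terminal graph has a family of vertex sets, called blocks, such that each
vertex lies in exactly two blocks and:
\begin{enumerate}
\item[(i)] $|x(B)-r|\leq\eta r$ for every block $B$;
\item[(ii)] $x(B\cap B')\leq\eta r$ for distinct blocks $B,B'$;
\item[(iii)] if $v$ lies in distinct blocks $B,B'$, then
$x(B\setminus\Nb(v))\leq\eta r$ and
$x(\Nb(v)\setminus(B\cup B'))\leq\eta r$.
\end{enumerate}
\end{proposition}

This is an approximate form of Krausz's description of line graphs by
cliques~\cite{krausz}. Two kinds of error remain. A \emph{defective pair}
consists of a block and two distinct vertices in it that are either
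nonadjacent or lie in the same two blocks. A \emph{stray edge} is an edge
whose ends share no block. Give a defective pair or stray edge with
vertices $v,v'$ the weight $x_vx_{v'}$. Let $W$ be the total weight of the
defective pairs and $W'$ that of the stray edges. Both kinds of error turn
out to help.

\begin{proposition}[Completing the selection]
\label{prop:finish}
A weighted graph with blocks as in Proposition~\ref{prop:blocks} has a
vertex set $S_*$ that induces a graph of treewidth at most $18$ and
satisfies $R|S_*|\geq\Psi+W+W'$.
\end{proposition}

The two propositions are proved in the Methods.

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Fix $h$ large enough for Proposition~\ref{prop:blocks} and for $w_0\geq18$.
After $n$ selections, consider the integer $\Psi+Rn$. Every move increases
it. It never exceeds $2R$ times the original number of vertices, because
$\phi\leq2R$. The procedure therefore reaches a terminal graph after some
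number $\ell$ of moves. Let $S$ consist of the selected vertices and the
set $S_*$ of this terminal graph. Proposition~\ref{prop:finish} gives
\begin{equation}
\label{eq:surplus}
R|S|\geq\Psi_0+\ell+W+W'.
\end{equation}

To bound the treewidth, undo the moves in reverse order. When a selected
vertex $u$ is restored, its neighbours in the part of $S$ already built
number at most $w_0$. They form a clique in the graph obtained after the
move, so one bag of the tree decomposition contains them all. Attach to
this bag a new bag consisting of $u$ and these neighbours. Removing the
edges added by the move leaves a valid decomposition of width at most
$w_0$.
\end{proof}

From now on, let $\Delta_0=2h^2$.

\begin{corollary}[Edge counts and degree sequences]
\label{cor:degrees}
Let $G$ have $N$ vertices and $m$ edges. Its largest induced subgraph of
treewidth at most $w_0$ has at least
\begin{equation}
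\label{eq:degrees}
\max_{r\geq h^2}\frac{2rN-m}{\binom{r+1}{2}}
\qquad\text{and at least}\qquad
\sum_{v}\frac{4}{\max(\deg v,\Delta_0)+2}
\end{equation}
vertices. If $G$ has maximum degree at most $\Delta$, where
$\Delta\geq\Delta_0$, this subgraph has at least $\rho_\Delta N$ vertices.
\end{corollary}

\begin{proof}
Unit weights give the first bound. With $r=\lceil\Delta/2\rceil$ and
$m\leq\Delta N/2$, it is at least $(2r-\Delta/2)N/R=\rho_\Delta N$.
For the second bound, put $D_v=\max(\deg v,\Delta_0)$. Let $r$ be a common
multiple of the numbers $D_v+2$, and take $x_v=2r/(D_v+2)$. Since
$x_ux_v\leq(x_u^2+x_v^2)/2$, the right-hand side of Eq.~\eqref{eq:graph} is
at least
\[
\sum_v x_v\Bigl(2r+1-\frac{D_v+2}{2}\,x_v\Bigr)
=(r+1)\sum_vx_v=R\sum_v\frac{4}{D_v+2}. \qedhere
\]
\end{proof}

\subsection{Eliminating within the cap}
\label{sec:lower}

We use a standard separator argument. In a graph with $n$ vertices and
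treewidth at most $w$, one can delete at most
\begin{equation}
\label{eq:separator}
\frac{(w+1)n}{L+1}
\end{equation}
vertices and leave components of at most $L$ vertices. Indeed, root a tree
decomposition and choose a lowest node whose subtree contains more than $L$
remaining vertices. Delete its bag and set aside the other vertices of that
subtree. Each component set aside lies in the subtree of a single child and
so has at most $L$ vertices. Each round disposes of at least $L+1$ vertices
and deletes at most $w+1$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:capacity}]
Apply Corollary~\ref{cor:degrees} to the interaction graph, and then use
Eq.~\eqref{eq:separator} with $L=\lfloor\kappa/\Delta\rfloor$. Since
$\rho_\Delta\Delta\leq4$, we obtain a set of at least
\[
\rho_\Delta N\Bigl(1-\frac{(w_0+1)\Delta}{\kappa}\Bigr)
\geq\Bigl(\rho_\Delta-\frac{4(w_0+1)}{\kappa}\Bigr)N
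\]
spins that induces components of size at most $L$. Eliminate these spins in
any order. By induction, the terms created by eliminations in a component
$D$ involve only $D$ and its original neighbours. They contain no spin of
another component. Each spin of $D$ therefore has at most
$\Delta|D|\leq\kappa$ neighbours when it is eliminated. Take
$C_0=4(w_0+1)$. The running time is treated in Section~\ref{sec:time}.
\end{proof}

\subsection{Pairwise models that attain the limit}
\label{sec:upper}

The graphs are the known extremal examples for
fragmentability~\cite{hpt}. We must also choose a Hamiltonian for which
cancellations between coefficients permit no extra eliminations.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:capacity}]
Let $F$ be a bipartite graph of girth greater than $2\kappa$ whose two
sides have degrees $\lfloor(\Delta+2)/2\rfloor$ and
$\lceil(\Delta+2)/2\rceil$. Biregular bipartite graphs with prescribed
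degrees exist with arbitrarily large girth~\cite{furedi}. Put a spin on
each of the $N$ edges of $F$, so that $|V(F)|=\rho_\Delta N$. Let
$t_a\in\{0,1\}$ have the parity of $\deg a$, and set
\begin{equation}
\label{eq:ice}
H(\mathbf{s})=\sum_{a\in V(F)}\Bigl(\sum_{e\ni a}s_e-t_a\Bigr)^2 .
\end{equation}
This is a pairwise Hamiltonian on the line graph of $F$, which is
$\Delta$-regular.

Consider any sequence respecting the cap, and the spanning subgraph of $F$
formed by the eliminated edges. We claim that each of its components $T$ is
a tree with
\begin{equation}
\label{eq:tree}
2+\sum_{a\in T}(\deg a-2)\leq\kappa .
\end{equation}
This holds initially, and it implies that $T$ has at most $\kappa$
vertices. The current Hamiltonian is $\sum_TH_T$, where $H_T$ is the sum of
the squares at the vertices of $T$, minimized over the spins on the edges
of $T$.

Let $u$ be the next edge eliminated. By the girth assumption, it joins
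distinct components $T_1,T_2$, and the merged tree $T$ is an induced
subgraph of $F$. The left-hand side of Eq.~\eqref{eq:tree} counts the edges
leaving $T$. It suffices to show that every such edge $v$ shares a term
with $u$. Suppose that $v$ meets $T_1$. Then $H_{T_1}$ is the only summand
that can depend on both $s_u$ and $s_v$.

Give alternating signs to the edges of the path that starts with $u$,
passes through $T_1$, and ends with $v$. Working outwards from this path,
assign the other edges meeting $T_1$ so that every square at a vertex of
$T_1$ vanishes. This is possible because each vertex, when reached, has
either one prescribed sign or two opposite ones. At this assignment
$H_{T_1}=0$. It is also zero after flipping both $s_u$ and $s_v$, since we
may flip the whole path.

Flipping just one of these two spins makes $H_{T_1}$ positive. To see this,
add the expressions inside the squares of $T_1$, with opposite signs on the
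two sides of $F$. The spins on the edges of $T_1$ cancel, and each spin on
an edge leaving $T_1$ has coefficient $\pm1$. After one flip this sum is
nonzero, so some square is nonzero. The mixed second difference of the
current Hamiltonian in $s_u,s_v$ is therefore nonzero, and some term
contains both spins. This proves the claim.

The sum of $\deg a-2$ over all vertices of $F$ is $2(1-\rho_\Delta)N$. By
Eq.~\eqref{eq:tree}, there are at least $2(1-\rho_\Delta)N/(\kappa-2)$
components. The number of eliminated edges is $\rho_\Delta N$ minus the
number of components.
\end{proof}

When $\Delta\equiv2\pmod4$, every $t_a$ is zero and Eq.~\eqref{eq:ice} is
an unweighted Max-Cut instance.

\subsection{Fragmentability and the extremal graphs}

\begin{corollary}[Exact coefficient of fragmentability]
For $\Delta\geq\Delta_0$, the class of graphs of maximum degree at most
$\Delta$ has coefficient of fragmentability
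\begin{equation}
1-\rho_\Delta=
\begin{cases}
\dfrac{\Delta-2}{\Delta+2},&\Delta\text{ even},\\[2ex]
\dfrac{\Delta^2-5}{(\Delta+1)(\Delta+3)},&\Delta\text{ odd}.
\end{cases}
\end{equation}
\end{corollary}

\begin{proof}
Corollary~\ref{cor:degrees} and Eq.~\eqref{eq:separator} show that the
coefficient is at most $1-\rho_\Delta$. The converse is the bound
of~\cite{hpt}, which we recall. Take $F$ as above with girth greater than
$L$. A set inducing components of size at most $L$ in the line graph is a
forest in $F$. It has fewer than $|V(F)|=\rho_\Delta N$ elements.
\end{proof}

The same argument and Eq.~\eqref{eq:separator} show that induced subgraphs
of any fixed treewidth in the line graph of $F$ have at most
$(1+o(1))|V(F)|$ vertices as the girth grows. If all degrees of $F$ are $r$
or $r+1$, then $2rN-m=R|V(F)|$. Thus the first bound in
Eq.~\eqref{eq:degrees} is sharp throughout the range of large average
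degrees. The second is sharp at every large even degree.

\begin{corollary}[Only line graphs are extremal]
Let $G$ have $N$ vertices and maximum degree at most $\Delta$, where
$\Delta\geq\Delta_0$. Suppose that no induced subgraph of treewidth at most
$w_0$ has more than $\rho_\Delta N+t$ vertices. Then deleting at most
$\Delta^4t$ vertices from $G$ leaves a line graph.
\end{corollary}

\begin{proof}
Run the procedure with unit weights and $r=\lceil\Delta/2\rceil$.
Equation~\eqref{eq:surplus} gives $\ell+W+W'\leq Rt$. Selections occur only
when all degrees are at most $2r$; see Eq.~\eqref{eq:balance}. Each move
therefore removes, or adds edges at, no more than $4r^2+1$ vertices. Delete
all these vertices, and the vertices of all defective pairs and stray
edges. The number deleted is at most $(4r^2+1)Rt\leq\Delta^4t$. Two
remaining vertices are adjacent in $G$ exactly when they share a block, and
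no two share both blocks. Regarding each vertex as an edge between its two
blocks exhibits a line graph.
\end{proof}

\section{Discussion}

At large degree, the worst-case value of exact elimination is now known.
Higher-order interactions allow a fraction approaching $\rho_\Delta$ of the
spins to be removed from every model, and no elimination order guarantees
more. Most of this gain is available with a cap that is a constant multiple
of the degree. Fields and higher-order input terms do not lower the
limiting fraction, since pairwise models already attain it.

The constants $\Delta_0$, $w_0$ and $C_0$ supplied by the proof are very
large, and we have not optimized them. The theorem does not cover the small
degrees benchmarked in~\cite{berloff}. Some lower limit on the degree is
necessary: at $\Delta=3$, bounded components can be guaranteed to cover
only $3/4$ of the vertices in the limit~\cite{ef01}, whereas $\rho_3=5/6$.
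We do not know whether the formula holds for every $\Delta\geq4$. At $r=3$,
the first bound in Eq.~\eqref{eq:degrees} would read $N-m/6$. This is the
bounded-treewidth analogue of a question of Rossmanith on induced planar
subgraphs, recorded in~\cite{bez}.

The upper bound applies to the elimination of existing spins. It does not
restrict reductions that change variables, introduce auxiliary spins, or
fix spins using certificates. The results also make no claim about the time
needed to solve the reduced model.

\section{Methods}

In Sections~\ref{sec:cost}--\ref{sec:blocks}, the weighted graph is
terminal and nonempty. We use
\[
d(v)=x(\Nb(v)),\qquad c(u,v)=x(\Nb(u)\cap\Nb(v)),\qquad M=\max_vx_v .
\]
We write $\bar e(A)$ for the sum of $x_vx_{v'}$ over unordered pairs of
distinct nonadjacent vertices of $A$. For disjoint sets, $e(A,A')$ is the
sum of $x_vx_{v'}$ over the edges between them. Constants in $O(\cdot)$ are
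absolute. The notation $o(\cdot)$ refers to $h\to\infty$, uniformly in
$r\geq h^2$, in the graph, and in the vertices considered.

\subsection{Cost of a selection}
\label{sec:cost}

The absence of a reweighting move means that
\begin{equation}
\label{eq:balance}
2r-q(x_v+1)\leq d(v)\leq2r-q(x_v)
\qquad\text{for every }v .
\end{equation}
In particular, $d(v)\leq2r$. Put $z=q(M)$. Then $z\leq2r$, so
$M\leq j+2r/h\leq3r/h$. The definition of $q$ also gives
\begin{equation}
\label{eq:M}
(h+2)(M+1)\leq z+hj+h+4=z+O(r/h).
\end{equation}

Let $\delta(v)=\phi(x_v)-x_vd(v)$. Removing a set $X$ from the graph lowers
$\Psi$ by exactly $\sum_{v\in X}\delta(v)+e(X)$. Since $q$ increases by at
most $h+2$ at each step, Eqs.~\eqref{eq:balance} and~\eqref{eq:M} imply
\begin{equation}
\label{eq:delta}
\delta(v)\leq\sum_{i=1}^{x_v}\bigl(q(x_v+1)-q(i)\bigr)
\leq\frac{(h+2)x_v(x_v+1)}{2}
\leq x_v\Bigl(\frac z2+O(r/h)\Bigr).
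\end{equation}

\begin{lemma}
\label{lem:cost}
Let $u$ be a vertex, let $Y,Q$ partition $\Nb(u)$, and let $Z$ be a set of
vertices at distance two from $u$. Then
\begin{equation}
\label{eq:cost}
\begin{split}
\frac{r^2}{2}\leq{}& e(Y)+\bar e(Q)+\frac z2\,x(Y)+O(r^2/h)\\
&-\sum_{v\in Z}x_v\bigl[x(\Nb(v)\cap Y)-q(2M)\bigr]+e(Z).
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
We construct a selection of $u$ in three stages.

First, remove $u$, drop $Y$, and make $Q$ a clique. The loss of potential
is
\[
\delta(u)+x_ux(Y)+\sum_{v\in Y}\delta(v)+e(Y)+\bar e(Q).
\]
By Eq.~\eqref{eq:delta} and $M\leq3r/h$, this is at most the first line on
the right of Eq.~\eqref{eq:cost}.

Second, double the weights on $Z$. The new weights are at most $r$ for
$h\geq6$. After the first stage, a vertex $v\in Z$ has weighted degree at
most $2r-x(\Nb(v)\cap Y)$. Also
$\phi(2x_v)-\phi(x_v)\geq x_v(2r-q(2M))$. The loss in this stage is
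therefore at most the second line of Eq.~\eqref{eq:cost}.

Third, let $Q_0=\{v\in Q:x_v\leq j\}$. We redistribute the weights on
$Q_0$, keeping their sum fixed and each weight between $0$ and $j$. Because
$Q_0$ is now a clique, $\Psi$ equals an affine function of these weights
minus $\frac12\sum_{v\in Q_0}x_v^2$. Fill the vertices to weight $j$ in
decreasing order of their coefficients in the affine function, until the
total weight is used. The affine part does not decrease, so the loss is at
most $jx(Q)/2\leq r^2/h^2$. All but at most one of the vertices of $Q$ with
positive weight now have weight at least $j$. Their number is at most
$2r/j+1\leq w_0$.

The three stages have the form required of a selection. The graph is
terminal, so their total loss is at least $R\geq r^2/2$.
\end{proof}

\subsection{Neighbourhoods in a terminal graph}

\begin{lemma}
\label{lem:moments}
We have $M=o(r)$, and every vertex $u$ satisfies $d(u)=2r-o(r)$ and
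\begin{align}
\sigma(u)&:=\sum_{v\in\Nb(u)}x_v\,|c(u,v)-r|=o(r^2),\label{eq:sigma}\\
\tau(u)&:=\sum_{v\notin\Nb(u)\cup\{u\}}x_v\,c(u,v)^2=o(r^3).\label{eq:tau}
\end{align}
\end{lemma}

\begin{proof}
We average Eq.~\eqref{eq:cost} in three ways. If $Y$ is a uniformly random
subset of $\Nb(u)$, each pair contributes to $e(Y)+\bar e(Q)$ with
probability $1/4$. The mean of this sum is then at most $d(u)^2/8$.

First choose $u$ with $x_u=M$, a uniform $Y$, and $Z=\emptyset$. Since
$d(u)\leq2r-z$,
\[
\frac{r^2}{2}\leq\frac{(2r-z)^2}{8}+\frac{z(2r-z)}{4}+O(r^2/h)
=\frac{r^2}{2}-\frac{z^2}{8}+O(r^2/h).
\]
Hence $z=o(r)$. Equation~\eqref{eq:M} gives $q(2M)\leq2(h+2)M=o(r)$, and
Eq.~\eqref{eq:balance} gives $d(v)=2r-o(r)$ for every $v$. In the remaining
applications of Eq.~\eqref{eq:cost}, the term $zx(Y)/2$ is $o(r^2)$.

Now let $u$ be arbitrary and keep $Z=\emptyset$. Put
$t=\sigma(u)/(4r^2)\leq1/2$. Place each $v\in\Nb(u)$ in $Y$ independently
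with probability $\frac12-t\sgn(c(u,v)-r)$. Within $\Nb(u)$, the weight of
the neighbours of $v$ minus the weight of its other nonneighbours is
\[
c(u,v)-\bigl(d(u)-x_v-c(u,v)\bigr)=2\bigl(c(u,v)-r\bigr)+o(r).
\]
Expanding in $t$, the mean of $e(Y)+\bar e(Q)$ is at most
\[
\frac{r^2}{2}-t\sigma(u)+2t^2r^2+o(r^2)
=\frac{r^2}{2}-\frac{\sigma(u)^2}{8r^2}+o(r^2).
\]
This proves Eq.~\eqref{eq:sigma}.

Finally, take $Y$ uniform. Independently, place each vertex $v$ at distance
two from $u$ in $Z$ with probability $p_v=c(u,v)/(4r)$. Then
\[
\mathbb{E}\sum_{v\in Z}x_v\,x(\Nb(v)\cap Y)=\frac{\tau(u)}{8r},
\qquad
\mathbb{E}\,e(Z)\leq\frac12\sum_vx_vp_v^2d(v)\leq\frac{\tau(u)}{16r}.
\]
Moreover $\sum_vx_vc(u,v)\leq4r^2$, so $\mathbb{E}\,x(Z)\leq r$ and the
terms containing $q(2M)$ contribute $o(r^2)$. Equation~\eqref{eq:cost}
gives $\tau(u)/(16r)=o(r^2)$.
\end{proof}

\begin{lemma}
\label{lem:sides}
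Every neighbourhood $\Nb(u)$ has a partition into sets $C_1,C_2$ with
\[
x(C_i)=r+o(r),\qquad \bar e(C_i)=o(r^2),\qquad e(C_1,C_2)=o(r^2).
\]
\end{lemma}

\begin{proof}
Write $A=\Nb(u)$ and $A_v=A\cap\Nb(v)$. For adjacent $v,v'\in A$,
\begin{align*}
x(A_v\triangle A_{v'})={}&\bigl(c(u,v)-r\bigr)+\bigl(c(u,v')-r\bigr)
-2\bigl(c(v,v')-r\bigr)\\
&+2x\bigl((\Nb(v)\cap\Nb(v'))\setminus A\bigr).
\end{align*}
Multiply by $x_vx_{v'}$ and sum over ordered adjacent pairs in $A$. The
first line contributes $o(r^3)$ by Eq.~\eqref{eq:sigma}, applied at $u$ and
at each $v\in A$. The second contributes at most
$2\tau(u)+2x_ud(u)^2=o(r^3)$. Consequently,
\[
\sum_{v\in A}x_v\Bigl[\,r\,|c(u,v)-r|
+\sum_{v'\in A_v}x_{v'}\,x(A_v\triangle A_{v'})\Bigr]=o(r^3).
\]
Choose $v\in A$ for which the bracket is $o(r^2)$. Set $C_1=A_v$ and
$C_2=A\setminus C_1$. Both sets have weight $r+o(r)$. The inner sum is at
least $2\bar e(C_1)+e(C_1,C_2)$, so both of these quantities are $o(r^2)$.
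Finally, Eq.~\eqref{eq:sigma} gives
\[
2e(C_2)=\sum_{v'\in C_2}x_{v'}c(u,v')-e(C_1,C_2)=r^2+o(r^2),
\]
and hence $\bar e(C_2)=o(r^2)$.
\end{proof}

\subsection{Constructing the blocks}
\label{sec:blocks}

\begin{proof}[Proof of Proposition~\ref{prop:blocks}]
Each set $C$ from Lemma~\ref{lem:sides} satisfies
\[
\sum_{v\in C}x_v\,x(C\setminus\Nb(v))=2\bar e(C)+\sum_{v\in C}x_v^2=o(r^2).
\]
By Markov's inequality, we can remove weight $o(r)$ from $C$ so that
$x(C\setminus\Nb(v))=o(r)$ for every remaining $v\in C$. Call the two
resulting sets $C_1(u),C_2(u)$ the \emph{sides} of $u$. They still satisfy
the estimates of Lemma~\ref{lem:sides}, and they cover all but weight
$o(r)$ of $\Nb(u)$. We measure the distance between sets by the weight of
their symmetric difference.

Let $C$ be a side of any vertex, and let $v\in C$. The numbers
$a_i=x(C\cap C_i(v))$ satisfy
\[
a_1+a_2=r+o(r),\qquad
a_1a_2\leq\bar e(C)+e(C_1(v),C_2(v))=o(r^2).
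\]
One of them is therefore $o(r)$, and
\begin{equation}
\label{eq:key}
C\text{ is within distance }o(r)\text{ of a side of }v .
\end{equation}
Applying this at a common vertex, if there is one, shows that any two sides
either have distance $o(r)$ or intersect in weight $o(r)$. For large $h$,
having distance at most $r$ is thus an equivalence relation on sides, and
equivalent sides have distance $o(r)$. For each class, define a block to be
the set of vertices that have a side in that class. The two sides of a
vertex are inequivalent, so each vertex lies in exactly two blocks.

Let $C$ be a side and $B$ the block of its class. By Eq.~\eqref{eq:key},
$C\subseteq B$. To bound $x(B\setminus C)$, sum $x_ux_vx_{v'}$ over ordered
triangles $(u,v,v')$ with $u\in B\setminus C$ and $v,v'\in C$. Each
$u\in B\setminus C$ is adjacent to all but weight $o(r)$ of $C$, so the sum
is at least $(1-o(1))r^2x(B\setminus C)$. On the other hand, fix $v\in C$.
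By Eq.~\eqref{eq:key}, the sets $C$ and $\Nb(v)\setminus C$ are within
distance $o(r)$ of the two sides of $v$. The edges between them have weight
$o(r^2)$. The whole sum is therefore $o(r^3)$, and $x(B\setminus C)=o(r)$.

Each block is now within distance $o(r)$ of every side in its class.
Properties (i)--(iii) follow with $o(r)$ in place of $\eta r$, and hence as
stated when $h$ is large enough.
\end{proof}

\subsection{Selecting from the blocks}
\label{sec:finish}

We use the following form of the Lov\'asz local lemma~\cite{molloy}.
Suppose that finitely many events are determined by independent variables
and each has probability at most $1/8$. Suppose also that, for each event,
the events sharing a variable with it have total probability at most $1/4$.
Then all the events can be avoided. Its use for choosing compatible
representatives follows Alon~\cite{alon}.

\begin{proof}[Proof of Proposition~\ref{prop:finish}]
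Let $b$ be the number of blocks. We aim to take one vertex from each block,
and two from enough blocks to pay for the defective pairs.

\emph{The required count.} Expanding each binomial coefficient gives
\[
\sum_B\binom{x(B)}{2}
=2\sum_v\binom{x_v}{2}+\sum_B\sum_{\{v,v'\}\subseteq B}x_vx_{v'}
\leq2\sum_v\binom{x_v}{2}+W+e(V)-W' .
\]
Here we used that a nondefective pair in a block is an edge lying in no
other block. We have $\phi(t)\leq2rt-2\binom t2$ and $\sum_Bx(B)=2x(V)$.
Every integer $y$ satisfies
$ry-\binom y2=R-\frac12(y-r)(y-r-1)\leq R$. Therefore
\begin{equation}
\Psi\leq\sum_B\Bigl[rx(B)-\binom{x(B)}{2}\Bigr]+W-W'\leq Rb+W-W' .
\end{equation}
It suffices to find a suitable set with $|S_*|\geq b+2W/R$.

\emph{Compatible defective pairs.} Call the block of a defective pair its
\emph{home}. Call the other block of each of its two vertices a
\emph{target}. Two defective pairs \emph{conflict} if some block is a home
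or target of both, or if a stray edge joins a vertex of one to a vertex of
the other. In particular, a pair conflicts with itself and with every pair
sharing a vertex with it.

By (ii) and (iii), the defective pairs containing a vertex $v$ have total
weight at most $4\eta rx_v$. Fix a defective pair. Every pair conflicting
with it has a vertex in its home, in one of its targets, or at the other
end of a stray edge from one of its vertices. These vertices have total
weight at most $3(1+\eta)r+2\eta r\leq4r$. The conflicting pairs thus have
total weight at most $16\eta r^2$. A maximal family $\mathcal{P}$ in which
no two distinct pairs conflict satisfies
\begin{equation}
\label{eq:packing}
|\mathcal{P}|\geq\frac{W}{16\eta r^2}.
\end{equation}

\emph{Leaving room in the other blocks.} Form $\mathcal{P}'$ by keeping
each pair of $\mathcal{P}$ independently with probability $1/10$. From now
on, a home means a home of a pair in $\mathcal{P}'$. A vertex is
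\emph{forbidden} if it lies in a home or is joined by a stray edge to a
vertex of a pair in $\mathcal{P}'$. A block that is not a home is
\emph{lost} if its forbidden vertices have weight greater than $r/2$.

Stray edges forbid total weight at most $2\eta r|\mathcal{P}'|$, and each
vertex lies in two blocks. They therefore forbid weight greater than $r/4$
in at most $16\eta|\mathcal{P}'|$ blocks. For a block $A$, let $X_A$ be the
sum of $x(A\cap B)$ over homes $B\neq A$, and let $\mu_A$ be its mean. The
intersections of $A$ with the other blocks partition $A$, so
$\mu_A\leq x(A)/10\leq r/8$. By (ii), the variance of $X_A$ is at most
$\eta r\mu_A$. Chebyshev's inequality gives
\[
\Pr(X_A>r/4)\leq\frac{64\eta\mu_A}{r},
\qquad\text{while}\qquad
\sum_A\mu_A\leq\frac{2r|\mathcal{P}|}{10}.
\]
If $\lambda$ is the number of lost blocks, it follows that
\begin{equation}
\label{eq:gain}
\mathbb{E}\bigl(|\mathcal{P}'|-\lambda\bigr)
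\geq(1-144\eta)\frac{|\mathcal{P}|}{10}.
\end{equation}
Fix an outcome with $|\mathcal{P}'|-\lambda\geq|\mathcal{P}|/20$. By
Eq.~\eqref{eq:packing} and $\eta=10^{-4}$, this is at least $2W/R$.

\emph{One vertex from each remaining block.} Every block that is neither
lost nor a home independently picks one of its unforbidden vertices, with
probability proportional to weight. The available weight is at least $r/3$,
so it picks $v$ with probability at most $3x_v/r$. We say that this choice
\emph{points to} the other block containing $v$. The bad events are:
\begin{enumerate}
\item[(a)] two specified blocks pick specified vertices that are equal or
joined by a stray edge;
\item[(b)] sixteen specified blocks pick specified vertices, all pointing
to the same block.
\end{enumerate}
By (iii), a vertex and its neighbours along stray edges have total weight
at most $2\eta r$. Each of them lies in two blocks. The events of type (a)
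involving a given block therefore have total probability at most $12\eta$.
The probabilities of all choices pointing to one block sum to at most
$3(1+\eta)\leq4$. The events of type (b) involving the choice of a given
block therefore have total probability at most $4^{15}/15!<10^{-3}$. The
two totals sum to less than $1/64$, and each event involves at most sixteen
choices. The local lemma gives an outcome with no bad event.

Let $S_*$ consist of the picked vertices and the vertices of the pairs in
$\mathcal{P}'$. These are all distinct, so
\[
|S_*|=\bigl(b-\lambda-|\mathcal{P}'|\bigr)+2|\mathcal{P}'|\geq b+2W/R .
\]

\emph{Treewidth.} No stray edge has both ends in $S_*$. A home meets $S_*$
only in its own defective pair, whose vertices are either nonadjacent or
share their target. Every edge inside $S_*$ therefore lies in a block that
is not a home.

Form a directed multigraph on the blocks that are not homes. A picked
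vertex gives an arc from the block that picked it to the block to which it
points. A vertex of a pair in $\mathcal{P}'$ gives an arc from a new leaf
to its target. The graph induced by $S_*$ is a subgraph of the line graph
of this multigraph. Every node has out-degree at most one and total degree
at most $1+15+2=18$. Deleting at most one arc from each component leaves a
forest. The line graph of that forest is chordal with cliques of size at
most $18$, so it has treewidth at most $17$. Restoring the deleted arcs
increases the treewidth by at most one.
\end{proof}

\subsection{Computational cost}
\label{sec:time}

Fix $\Delta$, and start with unit weights and $r=\lceil\Delta/2\rceil$.
Then $\Psi_0\geq0$, so there are at most $2RN$ moves. A selection is tried
only when Eq.~\eqref{eq:balance} holds. Each vertex then has at most $2r$
neighbours, and the number of possible selections at a vertex is bounded in
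terms of $r$. The sides can also be found by a bounded search at each
vertex. Their classes and the family $\mathcal{P}$ take polynomial time to
construct.

Since $|\mathcal{P}'|-\lambda\leq|\mathcal{P}|$, Eq.~\eqref{eq:gain} shows
that a random choice of $\mathcal{P}'$ succeeds with probability at least
$1/25$. The resampling algorithm of Moser and Tardos~\cite{moser} finds the
remaining choices in expected polynomial time. The proofs construct the
tree decomposition needed in Section~\ref{sec:lower}. This accounts for the
choice of spins. Performing each elimination then uses a table with at most
$2^\kappa$ entries.

\end{document}
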